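# Model-based reinforcement learning with nearly tight instance-dependent exploration complexity bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known bounds on the number of exploratory steps in a discounted Markov decision process charge every environment as much as the hardest one of its size. We prove a bound that adapts to the environment. For an MDP $M$ with $N$ states and $K$ actions, we define a quantity $C_M(\epsilon)$ from its variances, action gaps and occupancy measures. We show that a simple model-based algorithm makes
$$\widetilde O\Big(\frac{C_M(\epsilon)+NKV_{\max}}{(1-\gamma)\,\epsilon}\Big)$$
steps that are not $\epsilon$-optimal, for all $\epsilon$ at once. No term is quadratic in $N$. Even at its largest, this improves the bound for MORMAX by a factor $(1-\gamma)^{-3}$, and on easier MDPs it gains a further factor of up to $V_{\max}/\epsilon$. A lower bound shows that it is tight, up to logarithmic factors, at every level of difficulty in between.

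---

A reinforcement learning agent has to spend some of its steps finding out how its environment works. Its *exploration complexity*, or *sample complexity*, is the number of steps at which its expected future reward is more than $\epsilon$ below the best possible.

Szita & Szepesvári (2010) bounded this number by $\widetilde O\big(NKV_{\max}^2/((1-\gamma)^4\epsilon^2)\big)$ for their model-based algorithm MORMAX. They closed with two reservations. MORMAX discards its old samples, and they could not tell whether this is needed for a bound linear in $N$. Moreover, the bound describes only the worst case.

The two issues are connected. To profit from an easy environment, an agent should estimate it accurately, which suggests keeping all the data. Its value function then depends on the very samples used to evaluate it. The usual treatment of this dependence costs a term of order $N^2K$, which can swamp whatever the easy environment saves.

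We show that this cost need not be paid. The result is an instance-dependent bound whose remainder term is of the smallest possible order, for an agent that discards nothing and is not told $\epsilon$.

## 1. Discounted Markov decision processes

An MDP $M$ has a set $X$ of $N$ states, a set $A$ of $K$ actions and a discount factor $\gamma\in[0,1)$. Each pair $z=(x,a)$ has an unknown joint law for the reward $r$ and the next state $y$. For $v:X\to\mathbb R$, write
$$P_zv=\mathbb E[v(y)],\qquad \mathrm{Var}_z(v)=\mathrm{Var}[v(y)],\qquad T_zv=\mathbb E[r+\gamma v(y)].$$
The optimal value function satisfies $V^*(x)=\max_aT_{x,a}V^*$. Rewards lie in $[0,R_{\max}]$, and the agent knows a number $V_{\max}$ that bounds both $R_{\max}$ and $V^*$. Any bound on all discounted cumulated rewards, as assumed for MORMAX, will do.

**Gaps and variances.** For $z=(x,a)$, let
$$\Delta_z=V^*(x)-T_zV^*,\qquad \sigma_z^2=\mathrm{Var}[r+\gamma V^*(y)].$$
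Let $\Delta_{\min}$ be the least positive gap, or $V_{\max}$ if there is none.

**Occupancy measures.** A policy and an initial distribution define the vector $d_z=\sum_t\gamma^t\,\mathbb P(z_t=z)$, where $z_t=(x_t,a_t)$. The set $\mathcal O$ of all such vectors is a compact convex polytope (Puterman, 1994), and it contains a strictly positive point.

### 1.1. Measuring sample complexity

Let $\mathcal F_t$ be generated by $x_0,a_0,r_0,\dots,x_t$, and let $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. The *loss* of an algorithm at time $t$ is
$$\ell_t=V^*(x_t)-\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k}=\mathbb E_t\sum_{k\ge0}\gamma^k\Delta_{z_{t+k}}.\tag{1}$$

**Definition 1** (after Kakade, 2003). *The sample complexity of a run is $\zeta(\epsilon)=\#\{t:\ell_t>\epsilon\}$. We also write $\zeta'(\epsilon)=\#\{t:\Delta_{z_t}>\epsilon\}$.*

These are the two counts considered by Szita & Szepesvári. We bound them by the following quantities.

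**Definition 2.** *Let $\bar\epsilon=\max\{\epsilon,\Delta_{\min}\}$ and*
$$C_M(\epsilon)=\max_{d\in\mathcal O}\frac{\big(\sum_z\sigma_z\sqrt{d_z}\big)^2}{\epsilon+\sum_zd_z\Delta_z},\qquad B_M(\epsilon)=C_M(\bar\epsilon)+NKV_{\max}.$$

The sum in the denominator is the suboptimality of the policy behind $d$. So $C_M$ is large only if some good policy spreads its time over many noisy pairs.

### 1.2. Earlier sample complexity results

Take rewards in $[0,1]$, so that the MORMAX bound reads $\widetilde O(NK/(\epsilon^2(1-\gamma)^6))$. Lattimore & Hutter (2012) lowered the exponent 6 to 3 at the price of a second factor $N$ in dense MDPs, and showed that the exponent 3 is necessary. Ma & Lee (2026) obtain the cubic leading term with an additive term quadratic in $N$. Zhang, Zhou & Ji (2021), who evaluate the agent's current stationary policy, keep linearity in $N$. Their exponent is 5.5 in general, and 3 when $\epsilon$ is polynomially small in $1/(NK)$ and $1-\gamma$. All of these are worst-case bounds.

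Instance-dependent results mostly concern episodic problems. There are gap- and variance-dependent regret bounds (Simchowitz & Jamieson, 2019; Dann et al., 2021; S. Chen et al., 2025), and policy identification bounds that weigh gaps by occupancies (Tirinzoni et al., 2023). For discounted MDPs, the closest result is the variance-dependent regret bound of Zamir et al. (2026). Its additive term is of order $N^2K$ in dense MDPs, and it does not bound the number of mistakes in an infinite run. Guarantees for all $\epsilon$ at once were introduced by Dann et al. (2017).

## 2. The RTDP-B algorithm

The algorithm is assembled from known parts, and our contribution is its analysis. It performs one optimistic backup per step, as in the real-time dynamic programming methods of Strehl et al. (2006) and Efroni et al. (2019). Its Bernstein bonus follows Azar et al. (2017) and Zhang, Ji & Du (2021).

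Let $\widehat T_{z,n}v$ and $\widehat\sigma_{z,n}(v)$ be the mean and standard deviation of $r+\gamma v(y)$ under the empirical law of the first $n$ samples of $z$. For $n\ge2$, put
$$\beta_n=\sqrt{\frac{\log(8NKn^2/\delta)}{n}},\qquad U_{z,n}(v)=\widehat T_{z,n}v+2\beta_n\widehat\sigma_{z,n}(v)+9\beta_n^2V_{\max}.$$
For $n\le1$, put $U_{z,n}=+\infty$. Note that $\beta_n$ decreases in $n$.

> **Algorithm 1** RTDP-B
>
> **Input:** $\gamma$, $\delta$, $V_{\max}$
>
> **Initialization:** $V_0\equiv V_{\max}$, and $n(z)=0$ for all $z$
>
> **for** $t=0,1,2,\dots$
> 1. Choose $a_t$ to maximize $U_{(x_t,a),\,n(x_t,a)}(V_t)$, breaking ties by a fixed rule.
> 2. Set $V_{t+1}(x_t)=\min\{V_t(x_t),\,U_{z_t,n(z_t)}(V_t)\}$ and keep the other entries.
> 3. Apply $a_t$, record $(r_t,x_{t+1})$, and increase $n(z_t)$ by one.

With running sums for each observed transition, a step takes $O(NK)$ operations. Below, $c$ denotes positive absolute constants that may change from line to line.

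**Theorem 1.** *Fix $\delta\in(0,1)$ and run RTDP-B on any MDP $M$ from any initial state. With probability at least $1-\delta$, for all $\epsilon\in[0,V_{\max}]$,*
$$\sum_{t:\ \ell_t>\epsilon}\big((1-\gamma)\ell_t+\Delta_{z_t}\big)\le c\,\iota\,\big(C_M(\bar\epsilon)+NKV_{\max}\Lambda^6\big),$$
*where $\iota=\log\frac{16NKV_{\max}}{\delta\bar\epsilon(1-\gamma)}$ and $\Lambda=\log\frac{16NKV_{\max}\iota}{\bar\epsilon(1-\gamma)}$. In particular, for all $\epsilon>0$,*
$$\zeta(\epsilon)=\widetilde O\Big(\frac{B_M(\epsilon)}{(1-\gamma)\epsilon}\Big),\qquad \zeta'(\epsilon)=\widetilde O\Big(\frac{B_M(\epsilon)}{\epsilon}\Big).$$

To interpret the theorem, let $\Sigma^2=\max_{d\in\mathcal O}\sum_zd_z\sigma_z^2$ and $\mathrm{sp}(V^*)=\max V^*-\min V^*$.

**Proposition 2.** *For every MDP and every $\epsilon>0$,*
$$C_M(\epsilon)\le\sum_{z:\,\sigma_z>0}\min\Big\{\frac{\sigma_z^2}{\Delta_z},\frac{\Sigma^2}{\epsilon}\Big\},\qquad \Sigma^2\le\big(2R_{\max}+4\,\mathrm{sp}(V^*)\big)V_{\max}\le6V_{\max}^2.$$

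*Proof.* The first claim is the Cauchy–Schwarz inequality with weights $\Delta_z+\epsilon\sigma_z^2/\Sigma^2$.

The second is the usual total variance argument. Let $v=V^*-\min V^*$, and let $\bar r_z$ be the mean reward. Then $\sigma_z^2\le2R_{\max}\bar r_z+2\gamma^2\mathrm{Var}_z(v)$. Since $v(x)-\gamma P_zv\le\bar r_z+\Delta_z$,
$$\gamma^2\mathrm{Var}_z(v)\le\big[\gamma P_zv^2-v(x)^2\big]+2\,\mathrm{sp}(V^*)(\bar r_z+\Delta_z).$$
Summed against $d$, the bracket telescopes to a nonpositive number, and $\bar r_z+\Delta_z$ sums to $\mathbb EV^*(x_0)\le V_{\max}$. ∎

The same run therefore satisfies all of the following.

- **Small variance.** We have $\zeta(\epsilon)=\widetilde O\big(\frac{NK}{1-\gamma}(\Sigma^2/\epsilon^2+V_{\max}/\epsilon)\big)$. With rewards in $[0,1]$, $V_{\max}=1/(1-\gamma)$, bounded span and $\epsilon\le1$, this is $\widetilde O(NK/(\epsilon^2(1-\gamma)^2))$, below the cubic worst-case lower bound.
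- **Large gaps.** Each pair contributes at most $\sigma_z^2/\Delta_z+V_{\max}$ to $B_M$, however small $\epsilon$ is. For $\epsilon\le\Delta_{\min}$, the bound on $\zeta$ grows only like $1/\epsilon$, and the total loss of the infinite run is finite.
- **No favourable structure.** We still have $\zeta(\epsilon)=\widetilde O(NKV_{\max}^2/((1-\gamma)\epsilon^2))$ and $\zeta'(\epsilon)=\widetilde O(NKV_{\max}^2/\epsilon^2)$.

## 3. Bounding the sample complexity

The main task is to control the error of the empirical model on the data-dependent function $V_t-V^*$. We split this function into differences between *future* value tables, taken at dyadic distances. The tables only decrease, so these differences have short descriptions, and all pairs can share one union bound. The resulting error depends on the variances of the differences. We bound those variances by the error itself, and solve the inequality.

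Sharing a union bound among independent pairs is an idea of Zhang et al. (2024), for time-inhomogeneous episodic MDPs. Dyadic decompositions go back to Rademacher and Menshov. Z. Chen et al. (2026) apply one to decreasing value iterates, and bound the variances of the differences by Bellman inequalities. Their algorithm uses past snapshots, slowed synchronous updates and fresh samples from a simulator. Our decomposition appears only in the proof, and has to cope with reused samples from one trajectory.

### 3.1. Definitions

Rescale so that $V_{\max}=1$, and fix $\epsilon\in(0,1]$. Until the last paragraph of Section 3, $\iota$ and $\Lambda$ are evaluated at $\epsilon$ instead of $\bar\epsilon$. Note that $\Lambda\le2\iota$.

Let $\alpha\in(0,1/4]$ be an absolute constant to be chosen later. Constants $c$ do not depend on $\alpha$, and constants $c_\alpha$ depend on $\alpha$ only. Let $\eta=2^{-q}$ be the largest power of two not exceeding $\alpha\epsilon(1-\gamma)$, and put
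$$J=\lceil\log_2(N/\eta)\rceil+3,\qquad\lambda=\alpha/J^3.$$
Then $q+3\le J\le c_\alpha\Lambda$. Sums over $t$ run over $t<\tau$ for an arbitrary finite $\tau$. None of the events below depends on $\tau$. We write $s^\pm=\max\{\pm s,0\}$.

**Sample lists.** We may assume that each pair has an infinite list of i.i.d. samples, that the lists are independent, and that the $n$th visit reads the $n$th entry. Let $\widehat P_{z,n}$ and $\widehat{\mathrm{Var}}_{z,n}$ refer to the empirical law of the first $n$ entries.

Let $n_t$ be the number of visits to $z_t$ before time $t$, and let $u_t=\|V_t-V_{t+1}\|_\infty$. The tables decrease within $[0,1]^X$, so $\sum_tu_t\le N$. Both $z_t$ and $V_{t+1}$ are $\mathcal F_t$-measurable. Hence, by (1),
$$\ell_t=\Delta_{z_t}+\gamma\,\mathbb E_t\ell_{t+1},\qquad0\le\ell_t\le1.\tag{2}$$

**Optimism.** For $n\ge2$ i.i.d. variables in $[0,1]$, the root of the unbiased sample variance differs from the true standard deviation by more than $\sqrt{2L/(n-1)}$ with probability at most $2e^{-L}$ (Maurer & Pontil, 2009, Theorem 10). Apply this and Bernstein's inequality to $r+\gamma V^*(y)\in[0,2]$, with $L=n\beta_n^2$. We obtain an event $\mathcal E$ of probability at least $1-\delta/3$ on which, for all $z$ and $n\ge2$,
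$$|(\widehat T_{z,n}-T_z)V^*|\le\sqrt2\sigma_z\beta_n+2\beta_n^2,\qquad\widehat\sigma_{z,n}(V^*)-4\beta_n\le\sigma_z\le\sqrt2\,\widehat\sigma_{z,n}(V^*)+4\beta_n.\tag{3}$$

Suppose that $V^*\le v\le1$, and put $p=\gamma\widehat P_{z,n}(v-V^*)$. Then $\widehat\sigma_{z,n}(v)\ge\widehat\sigma_{z,n}(V^*)-\sqrt p$, and $p-2\beta_n\sqrt p\ge-\beta_n^2$. So on $\mathcal E$,
$$U_{z,n}(v)\ge\widehat T_{z,n}V^*+2\beta_n\widehat\sigma_{z,n}(V^*)+8\beta_n^2\ge T_zV^*.$$
By induction, $V_t\ge V^*$ for all $t$ on $\mathcal E$.

**Active steps.** Let
$$D_t=V_t(x_t)-V^*(x_t)+\ell_t/2.$$
Put $w_{-1}=0$. Let $w_t=1$ if $D_t>\epsilon/2$, or if $w_{t-1}=1$ and $D_t>\epsilon/4$. Otherwise let $w_t=0$. We call step $t$ *active* if $w_t=1$, and $o_t=w_t(1-w_{t-1})$ marks the start of a run of active steps. These variables are adapted. On $\mathcal E$, every step with $\ell_t>\epsilon$ is active.

**Snapshots.** The *grid* consists of the multiples of $\eta$ in $[0,1]$, and a bar over a value function denotes rounding up to the grid. Let $G_1\ge\dots\ge G_{k^*}$ be the distinct tables among $\bar V_0,\bar V_1,\dots$, and define $k_t$ by $\bar V_t=G_{k_t}$. Then $k_t$ is adapted, and $k^*\le N/\eta+1<2^J$. Set $G_k=\bar V^*$ for $k^*<k\le2^J$. On $\mathcal E$ the whole sequence is nonincreasing.

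For $0\le j\le J$ (and $j\ge1$ in the last formula), let
$$W_{j,t}=G_{2^j\lceil k_t/2^j\rceil},\qquad g_{j,t}=\bar V_t-W_{j,t},\qquad f_{j,t}=g_{j,t}-g_{j-1,t}.$$
Thus $W_{0,t}=\bar V_t$, $W_{J,t}=\bar V^*$ and $W_{j,t}-\bar V^*=\sum_{i>j}f_{i,t}$. These functions are in general *not* adapted. On $\mathcal E$, each $W_{j,t}$ is nonincreasing in $t$, and $0\le f_{j,t}\le g_{j,t}\le\bar V_t-\bar V^*$.

**Layers.** Let $\theta_{-1}=0$ and $\theta_l=2^l\eta$ for $0\le l\le q$. Put
$$\rho_l(s)=\min\{s,\theta_l\}-\min\{s,\theta_{l-1}\}.$$
Then $s=\sum_l\rho_l(s)$ on $[0,1]$, and $\rho_l$ vanishes at grid points $s\le\theta_l/2$. The *layered variance* of $h:X\to[0,1]$ is
$$\mathcal H_t(h)=\sum_{l=0}^q\mathrm{Var}_{z_t}(\rho_l(h))/\theta_l.$$

**Heavy entries.** Fix $j\ge1$ and $l$. Time $t$ belongs to *block* $i=\lceil k_t/2^j\rceil$. Call $(i,y)$ *heavy* if
$$G_{(i-1)2^j+1}(y)-G_{i2^j}(y)>\theta_l/2.$$
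On $\mathcal E$, each coordinate decreases by at most 1 in total, so there are at most $2N/\theta_l$ heavy entries. During block $i$, both $\rho_l(f_{j,t}(y))$ and $\rho_l(g_{j,t}(y))$ vanish unless $(i,y)$ is heavy. Also during block $i$,
$$f_{j,t}=\big(G_{(2i-1)2^{j-1}}-G_{i2^j}\big)\,\mathbb I\{k_t\le(2i-1)2^{j-1}\}.\tag{4}$$

**One-step error.** When $n_t\ge2$, define the seminorm
$$\|h\|_t=\sup_{n\ge n_t}|(\widehat P_{z_t,n}-P_{z_t})h|+\beta_{n_t}\sqrt{\widehat{\mathrm{Var}}_{z_t,n_t}(h)}$$
and the error
$$\xi_t=\sigma_{z_t}\beta_{n_t}+\beta_{n_t}^2+\sum_{j=1}^J\|f_{j,t}\|_t+u_t+\eta.$$
When $n_t\le1$, put $\xi_t=1$. Finally, let $\Xi=\sum_tw_t\xi_t$.

### 3.2. The approximation lemma

We use the following form of Freedman's (1975) inequality. If $m_i$ are martingale differences with $|m_i|\le1/\mu$, then with probability at least $1-e^{-s}$,
$$\sum_{i\le n}m_i\le\mu\sum_{i\le n}\mathbb E[m_i^2\mid\text{past}]+s/\mu\qquad\text{for all }n.\tag{5}$$
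It follows from $e^x\le1+x+x^2$ for $x\le1$ and the maximal inequality for nonnegative supermartingales.

**Lemma 3.** *On $\mathcal E$, outside an event of probability $e^{-\iota}$, there are numbers $\kappa_z\ge0$ with $\sum_z\kappa_z\le c_\alpha NK\iota\Lambda^5$ such that, whenever $n_t\ge2$,*
$$\sum_j\|f_{j,t}\|_t\le3\lambda\sum_j\mathcal H_t(f_{j,t})+\frac{\kappa_{z_t}}{n_t}+\frac{2J\beta_{n_t}^2}{\lambda}.$$

*Proof.* Fix $l$, write $\theta=\theta_l$, and fix a grid-valued function $h:X\to[0,\theta]$. Let $S_z(h)$ be the least $s\ge0$ such that, for all $n\ge1$,
$$|(\widehat P_{z,n}-P_z)h|\le\frac{\lambda\mathrm{Var}_z(h)}\theta+\frac{\theta s}{\lambda n},\qquad\widehat{\mathrm{Var}}_{z,n}(h)\le2\mathrm{Var}_z(h)+\frac{\theta^2s}n.\tag{6}$$
Apply (5) to $\pm(h(y)-P_zh)$ with $\mu=\lambda/\theta$, and to $(h(y)-P_zh)^2-\mathrm{Var}_z(h)$ with $\mu=\theta^{-2}$. This gives $\mathbb P(S_z(h)>s)\le3e^{-s}$, and hence
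$$\mathbb E\exp\big((S_z(h)-\iota)^+/2\big)\le1+3e^{-\iota}\le1+1/(NK).$$
The variables $S_z(h)$ are independent across $z$, so
$$\mathbb P\Big(\sum_z(S_z(h)-\iota)^+>2s\Big)\le e^{1-s}.$$

At most $(N/\eta)^k\le e^{Jk}$ of the functions $h$ have support of size $k$. Take $s=k(3J+\iota)$ and a union bound over $l$, $k\ge1$ and $h$. Outside an event of probability $e^{-\iota}$, all $l$ and $h$ satisfy
$$\sum_z(S_z(h)-\iota)^+\le2(3J+\iota)\,|\mathrm{supp}\,h|.\tag{7}$$

Now fix $j$ as well. By (4), each block contributes at most one nonzero function $\rho_l(f_{j,t})$. The support sizes of these functions add up to at most the number of heavy entries. So (7) shows that $S_z^{j,l}=\max_tS_z(\rho_l(f_{j,t}))$ satisfies
$$\theta_l\sum_zS^{j,l}_z\le NK\iota+4N(3J+\iota)\le c_\alpha NK\iota.$$
For $h=\rho_l(f_{j,t})$, combine (6) with the inequality $\beta\sqrt v\le\lambda v/\theta_l+\theta_l\beta^2/\lambda$ to get
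$$\|h\|_t\le\frac{3\lambda\mathrm{Var}_{z_t}(h)}{\theta_l}+\frac{2\theta_lS_{z_t}^{j,l}}{\lambda n_t}+\frac{\theta_l\beta_{n_t}^2}\lambda.$$
Sum over $j$ and $l$, using $\sum_l\theta_l\le2$, and put $\kappa_z=\frac2\lambda\sum_{j,l}\theta_lS^{j,l}_z$. ∎

### 3.3. The variance along the trajectory

**Future tables give one-sided drift.** The next lemma explains why the snapshots look forward. Any later decrease of the value of $x_t$ is based on at least as many samples of $z_t$ as are available now.

**Lemma 4.** *On $\mathcal E$, for all $t$ and $j$,*
$$V_t(x_t)\le T_{z_t}V_t+c\xi_t,\qquad g_{j,t}(x_t)\le P_{z_t}g_{j,t}+c\xi_t.$$

*Proof.* Both claims are trivial if $n_t\le1$. Otherwise write $z=z_t$ and $W=W_{j,t}$.

For $v\in\{V_t,W\}$, the function $v-V^*$ is a sum of some of the $f_{i,t}$ and a function bounded by $\eta$ in absolute value. So $\|v-V^*\|_t\le c\xi_t$. Together with (3), this gives
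$$\sup_{n\ge n_t}|(\widehat T_{z,n}-T_z)v|\le c\xi_t,\qquad\beta_{n_t}\widehat\sigma_{z,n_t}(V_t)\le c\xi_t.\tag{8}$$
The first claim now follows from $V_t(x_t)\le U_{z,n_t}(V_t)+u_t$.

The first claim implies $\bar V_t(x_t)\le T_z\bar V_t+c\xi_t$. Since $g_{j,t}\ge0$, the second claim follows if either $g_{j,t}(x_t)=0$ or
$$W(x_t)\ge T_zW-c\xi_t.\tag{9}$$
If $W=\bar V^*$, then (9) follows from the Bellman equation. Otherwise $W=\bar V_{t''}$ for some $t''\ge t$. If $V_{t''}(x_t)=V_t(x_t)$, then $g_{j,t}(x_t)=0$.

In the remaining case, let $t'\in[t,t'')$ be the last step that lowered this entry, and let $n\ge n_t$ be the count of $z$ at that step. The entry was set to a maximum over all actions, so
$$W(x_t)\ge U_{z,n}(V_{t'})\ge\widehat T_{z,n}V_{t'}\ge\widehat T_{z,n}V_{t''}\ge\widehat T_{z,n}W-\eta.$$
Now (8) gives (9). ∎

**One-sided drift controls variance.** The following is a discrete version of Tanaka's formula for local times, with a union bound to handle the lack of adaptedness.

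**Lemma 5.** *On $\mathcal E$, outside an event of probability $e^{-\iota}$, the following holds for every $j\ge1$ and for both sequences $h_t=f_{j,t}$ and $h_t=g_{j,t}$. With $\nabla_t=P_{z_t}h_t-h_t(x_t)$,*
$$\sum_tw_t\big(\mathcal H_t(h_t)+|\nabla_t|\big)\le cJ\sum_t\big(w_t\nabla_t^-+\epsilon o_t\big)+c_\alpha N\iota\Lambda^3.$$

*Proof.* Let $\psi(s)=s+\sum_l\frac2{\theta_l}\int_0^s\rho_l$. Then $1\le\psi'\le q+3\le J$. Each $\rho_l$ is nondecreasing and 1-Lipschitz, so
$$2\int_s^{s'}(\rho_l(v)-\rho_l(s))\,dv\ge(\rho_l(s')-\rho_l(s))^2.$$
Hence $\psi(s')-\psi(s)\ge\psi'(s)(s'-s)+\sum_l(\rho_l(s')-\rho_l(s))^2/\theta_l$. Take $s=h_t(x_t)$ and $s'=h_t(y)$, and average over $y\sim P_{z_t}$:
$$\mathcal H_t(h_t)+|\nabla_t|-2J\nabla_t^-\le\big[\psi(h_t(x_{t+1}))-\psi(h_t(x_t))\big]+\big[P_{z_t}\psi(h_t)-\psi(h_t(x_{t+1}))\big].\tag{10}$$
We multiply by $w_t$ and sum each bracket.

*First bracket.* The sequence $h_t$ is a difference of two nonincreasing sequences in $[0,1]^X$. So replacing $h_t(x_{t+1})$ by $h_{t+1}(x_{t+1})$ costs at most $2JN$ in total.

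The sum over a run of active steps then telescopes to at most $Jh_{t'}(x_{t'})$, where $t'$ is the first time after the run. Unless $t'=\tau$, we have $D_{t'}\le\epsilon/4$, so $h_{t'}(x_{t'})\le\epsilon/4+\eta\le\epsilon$. The first bracket therefore contributes at most $J(3N+\epsilon\sum_to_t)$.

*Second bracket.* Write $\psi(s)=\sum_l\chi_l(\rho_l(s))$, where $\chi_l(v)=\psi(\theta_{l-1}+v)-\psi(\theta_{l-1})$ is $J$-Lipschitz.

Fix $j$ and $l$. A *code* is a set of at most $2N/\theta_l$ tuples $(i,y,p,p')$, where $i$ is a block, $y$ is a state and $p,p'$ are grid points, with at most one tuple for each $(i,y)$. There are fewer than $2^{3J}$ possible tuples, and hence at most $e^{6JN/\theta_l}$ codes.

Each fixed code defines two *adapted* sequences of functions. If $t$ is in block $i$ and the code contains $(i,y,p,p')$, put
$$\tilde g_t(y)=\rho_l\big((\bar V_t(y)-p')^+\big),\qquad\tilde f_t(y)=\rho_l\big((p-p')^+\big)\,\mathbb I\{k_t\le(2i-1)2^{j-1}\}.$$
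If the code has no tuple for $(i,y)$, put both equal to zero.

For $\tilde h\in\{\tilde f,\tilde g\}$, the variables $m_t=w_t\big(P_{z_t}\chi_l(\tilde h_t)-\chi_l(\tilde h_t(x_{t+1}))\big)$ are martingale differences. They are bounded by $J\theta_l$, and their conditional variances are at most $w_tJ^2\mathrm{Var}_{z_t}(\tilde h_t)$. Apply (5) with $\mu=1/(2J^2\theta_l)$ and $s=8JN/\theta_l+\iota$. Outside an event of probability $e^{-\iota}$, for all $j$, $l$, all codes and both sequences,
$$\sum_tm_t\le\frac1{2\theta_l}\sum_tw_t\mathrm{Var}_{z_t}(\tilde h_t)+16J^3N+2J^2\theta_l\iota.$$

Now choose the code that lists the heavy entries $(i,y)$, with $p=G_{(2i-1)2^{j-1}}(y)$ and $p'=G_{i2^j}(y)$. For this code, $\tilde h_t=\rho_l(h_t)$ for all $t$. Summing over $l$, the second bracket contributes at most $\frac12\sum_tw_t\mathcal H_t(h_t)+c_\alpha N\iota\Lambda^3$. Insert both bounds in (10) and rearrange. ∎

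**Applying the lemma twice.** For $h_t=g_{j,t}$, Lemma 4 gives $\nabla_t^-\le c\xi_t$. So Lemma 5 bounds its total absolute drift $\sum_tw_t|\nabla_t|$ by
$$cJ\Big(\Xi+\epsilon\sum_to_t\Big)+c_\alpha N\iota\Lambda^3.$$
Since $f_{j,t}=g_{j,t}-g_{j-1,t}$ and $g_{0,t}=0$, twice this quantity bounds the total absolute drift of $f_{j,t}$. A second application of Lemma 5, now to $f_{j,t}$, yields
$$\sum_tw_t\mathcal H_t(f_{j,t})\le cJ^2\Big(\Xi+\epsilon\sum_to_t\Big)+c_\alpha N\iota\Lambda^4.\tag{11}$$

### 3.4. Counting the non-optimal steps

**An allowance for each pair.** The quantity $C_M$ enters through convex duality. It provides an error $b_z$ that can be tolerated at each pair.

**Lemma 6.** *There are numbers $b_z\ge0$, positive when $\sigma_z>0$, and a function $\varphi:X\to[0,\epsilon]$ such that*
$$\sum_{z:\,\sigma_z>0}\frac{\sigma_z^2}{b_z}=C_M(\epsilon),\qquad\varphi(x)-\gamma P_z\varphi\ge b_z-\Delta_z\quad\text{for all }z=(x,a).$$

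*Proof.* If all $\sigma_z$ vanish, take $b=0$ and $\varphi=0$. Otherwise let $C=C_M(\epsilon)>0$ and $\Phi(d)=\sum_z\sigma_z\sqrt{d_z}$. The function $\Phi(d)^2-C(\epsilon+\langle d,\Delta\rangle)$ attains its maximum $0$ over $\mathcal O$ at some $d^*$, and $\Phi(d^*)>0$.

If $\sigma_z>0$, then $d_z^*>0$. Otherwise the derivative towards a strictly positive point of $\mathcal O$ would be $+\infty$. Put $b_z=\Phi(d^*)\sigma_z/(C\sqrt{d_z^*})$ for these pairs, and $b_z=0$ for the others. This gives the stated equality.

The gradient at $d^*$ is $C(b-\Delta)$. So for every $d\in\mathcal O$,
$$\langle d,b-\Delta\rangle\le\langle d^*,b-\Delta\rangle=\epsilon.$$
Let $\varphi$ be the optimal value function for the rewards $b_z-\Delta_z$. We have just shown that $\varphi\le\epsilon$. Following an optimal policy of $M$ shows that $\varphi\ge0$. The remaining claim is the Bellman inequality for $\varphi$. ∎

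**Bounded processes have bounded net drift.**

**Lemma 7.** *Let $Y_t$ be adapted with values in an interval of length 3, and let $m_t=\mathbb E_tY_{t+1}-Y_t$. With probability at least $1-e^{-s}$, for every $\tau$ and all $p_t,p_t'\ge0$ with $m_t\ge p_t-p'_t$,*
$$\sum_tp_t\le2\sum_tp'_t+6(s+1).$$

*Proof.* Subtract $Y_t$ from a constant to obtain $\tilde Y_t\in[3,6]$. Then
$$\mathbb E_t\tilde Y_{t+1}=\tilde Y_t-m_t\le\tilde Y_t\exp\big(-(m_t^+-2m_t^-)/6\big).$$
So $\tilde Y_\tau\exp\big(\sum_{t<\tau}(m_t^+-2m_t^-)/6\big)$ is a nonnegative supermartingale. It stays below $6e^s$ with probability at least $1-e^{-s}$. Finally, $p_t-2p_t'\le m_t^+-2m_t^-$ for either sign of $m_t$. ∎

**Errors pay for the active steps.** Define
$$\Gamma=\sum_t\Big[\epsilon o_t+w_t\big((1-\gamma)D_t+\Delta_{z_t}+b_{z_t}\big)\Big],$$
and work on $\mathcal E$. Lemma 4, equation (2) and $u_t\le\xi_t$ give
$$D_t\le\gamma\mathbb E_tD_{t+1}-\Delta_{z_t}/2+c\xi_t.\tag{12}$$
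For $D_t'=D_t-\varphi(x_t)/8$, Lemma 6 then gives
$$D_t'\le\gamma\mathbb E_tD'_{t+1}-(\Delta_{z_t}+b_{z_t})/8+c\xi_t.$$

We have $\mathbb E_tD_{t+1}\ge0$, because $V_{t+1}$ is $\mathcal F_t$-measurable and $V_{t+1}\ge V^*$. At an active step $D_t>\epsilon/4$, so (12) implies
$$\mathbb E_tD'_{t+1}\ge D_t-\epsilon/8-c\xi_t\ge D_t/2-c\xi_t.$$
Combining the last two displays, at every active step
$$\mathbb E_tD'_{t+1}-D'_t\ge(1-\gamma)D_t/2+(\Delta_{z_t}+b_{z_t})/8-c\xi_t.\tag{13}$$

Let $Y_t=w_{t-1}D_t'+(1-w_{t-1})\epsilon/4$, which always lies in $[-3/2,3/2]$. When a run starts, $D'_t>3\epsilon/8$. At the first step after a run, $D'_t\le\epsilon/4$. Hence
$$w_tD'_t+(1-w_t)\epsilon/4\ge Y_t+\epsilon o_t/8.$$
By (13), $\mathbb E_tY_{t+1}-Y_t$ is therefore at least one eighth of the $t$th term of $\Gamma$, minus $cw_t\xi_t$. By Lemma 7, outside an event of probability $e^{-\iota}$,
$$\Gamma\le c(\Xi+\iota).\tag{14}$$

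**Summing the errors.** At most $2NK$ steps have $n_t\le1$. For the other steps, Lemma 3 gives
$$\xi_t\le3\lambda\sum_j\mathcal H_t(f_{j,t})+u_t+\eta+e_{z_t}(n_t),\qquad e_z(n)=\sigma_z\beta_n+\frac{3J\beta_n^2}\lambda+\frac{\kappa_z}n.$$
We have $\sigma_z\le1$ and $n\beta_n^2\le\iota+2\log n$. Each of $\iota$, $\kappa_z$, $J/\lambda$ and $1/\eta$ is at most $e^{c_\alpha\Lambda}$. So there is $n_*\le e^{c_\alpha\Lambda}$ such that $e_z(n)\le\eta$ for $n>n_*$. For $n\le n_*$, we have $\beta_n^2\le c_\alpha\iota/n$.

Comparison with an integral gives $\sum_{n\ge1}(a/\sqrt n-b)^+\le a^2/b$ for $a,b>0$. Also $\sum_{n\le n_*}1/n\le c_\alpha\Lambda$. With Lemma 6, these give
$$\sum_z\sum_{n=2}^{n_*}\big(e_z(n)-\alpha b_z\big)^+\le c_\alpha\iota\big(C_M(\epsilon)+NK\Lambda^6\big).$$

Each $(z,n)$ occurs as $(z_t,n_t)$ at most once. Furthermore, $\alpha\sum_tw_tb_{z_t}\le\alpha\Gamma$ and $\eta\sum_tw_t\le4\alpha\Gamma$. Using (11) and $\lambda=\alpha/J^3$, we arrive at
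$$\Xi\le c\alpha(\Xi+\Gamma)+c_\alpha\iota\big(C_M(\epsilon)+NK\Lambda^6\big).\tag{15}$$

The constants $c$ in (14) and (15) do not depend on $\alpha$, and $\Xi$ is finite. Fix $\alpha$ small enough that, after substituting (14), the coefficient of $\Xi$ on the right of (15) is at most $1/2$. This bounds $\Xi$, and hence $\Gamma$. Steps with $\ell_t>\epsilon$ are active and have $D_t\ge\ell_t/2$. Letting $\tau\to\infty$, we get
$$\sum_{t:\,\ell_t>\epsilon}\big((1-\gamma)\ell_t+\Delta_{z_t}\big)\le c\,\iota\big(C_M(\epsilon)+NK\Lambda^6\big).\tag{16}$$

**Bounding failure, and all accuracies at once.** Apply (16) for $\epsilon=1,\frac12,\frac14,\dots$. Each value excludes three events of probability at most $e^{-\iota}\le\delta\epsilon/16$, for a total of at most $3\delta/8$.

By (2), $\mathbb E_t\ell_{t+1}-\ell_t\ge(1-\gamma)\ell_t-2\Delta_{z_t}$. So Lemma 7 shows that, outside an event of probability $\delta/16$,
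$$(1-\gamma)\sum_{t\ge0}\ell_t\le4\sum_{t\ge0}\Delta_{z_t}+c\log(16/\delta).\tag{17}$$
Together with the complement of $\mathcal E$, the excluded events have probability less than $\delta$.

Given $\epsilon\in[0,1]$, use (16) at the largest power of two $\epsilon'<\bar\epsilon$. We have $C_M(\epsilon')\le2C_M(\bar\epsilon)$, and the logarithms change by constant factors. If $\bar\epsilon=\epsilon$, we are done. Otherwise $\epsilon'<\Delta_{\min}$, so every step with a positive gap has $\ell_t>\epsilon'$. Then (16) bounds $\sum_{t\ge0}\Delta_{z_t}$, and (17) bounds the rest. The claims about $\zeta$ and $\zeta'$ follow, the latter because $\ell_t\ge\Delta_{z_t}$. This proves Theorem 1. ∎

## 4. Lower bounds

### 4.1. Every level of difficulty

By Proposition 2, $B_M(\epsilon)$ lies between $NKV_{\max}$ and $7NKV_{\max}^2/\epsilon$. Our bound on $\zeta$ is tight throughout this range, apart from constants at its two ends. The proof combines a delaying state, as in Lattimore & Hutter (2012), with the bandit argument of Auer et al. (2002).

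**Theorem 8.** *Let $N\ge3$, $K\ge2$, $\gamma\ge1/2$ and $600NKV_{\max}\le B\le NKV_{\max}^2/(30\epsilon)$. For every algorithm, possibly randomized and given $\epsilon$ and $B$, there is an MDP with known rewards and $B_M(\epsilon)\le B$ on which, with probability at least $1/80$,*
$$\zeta(\epsilon)\ge\frac{cB}{(1-\gamma)\epsilon}.$$

*Proof.* Take $V_{\max}=1$. Put $\omega=37NK/B\le1/16$, $\nu=240\epsilon/\omega\le1/4$ and $p=\nu(1-\gamma)$. The MDP has three kinds of states.

- The agent starts at a *hub*. With probability $p$ it moves to a uniformly random context, and otherwise it stays.
- In each of $m=N-2$ *contexts*, one good action leads to the prize with probability $\frac12+\omega$, and the other actions do so with probability $\frac12$. Otherwise the agent returns to the hub.
- The *prize* state pays $1-\gamma$ per step, and returns to the hub with probability $1-\gamma$. There are no other rewards.

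Under any policy and at any time, the agent is in a context with probability at most $p$. By induction it is at the prize with probability at most $\nu$. So it is at the hub with probability at least $1/2$, and $V^*(\text{hub})\le1/4$. The Bellman equation gives
$$V^*(\text{prize})-V^*(\text{hub})=\frac{1-V^*(\text{hub})}{1+\gamma}\ge\frac38.$$
All positive gaps therefore equal one number $\Delta\ge\omega/6$. By Proposition 2, $B_M(\epsilon)\le36NK/\omega+NK\le B$.

Draw the good actions independently and uniformly. Let $T_0=mK/(128\omega^2p)\ge16/(1-\gamma)$. Fix a time $1\le t\le T_0$, a context $i$, and the good actions of the other contexts. Let $\mathbb P_a$ be the law of the history when $a$ is good at $i$, and $\mathbb P_0$ the law when no action is good there. Put
$$Z_a=\mathbb I\{x_{t-1}=\text{hub}\}\;\mathbb P(a_t\ne a\mid\mathcal F_{t-1},x_t=i).$$
This function of the history is determined by the algorithm alone, and $\mathbb P_a(x_t=i,a_t\ne a)=\frac pm\mathbb E_{\mathbb P_a}Z_a$.

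The average of $\mathbb E_{\mathbb P_0}Z_a$ over $a$ is at least $1/4$. One use of $(i,a)$ adds at most $4\omega^2$ to the divergence of $\mathbb P_0$ from $\mathbb P_a$, and context $i$ is visited at most $tp/m$ times in expectation. By the inequalities of Pinsker and Jensen, passing from $\mathbb P_0$ to $\mathbb P_a$ changes the average by at most $\sqrt{2\omega^2tp/(mK)}\le1/8$. Summing over $i$ gives $\mathbb E\Delta_{z_t}\ge p\Delta/8$.

For $t\le T_0/2$, let $\ell'_t\le\ell_t$ be the part of the last sum in (1) with $k\ge1$. Then $\ell'_t\le\nu\Delta$ always, while
$$\mathbb E\ell'_t\ge\frac{p\Delta}8\sum_{1\le k\le T_0/2}\gamma^k\ge\frac{\nu\Delta}{20}.$$
So $\ell_t>\nu\Delta/40\ge\epsilon$ with probability at least $1/40$. Hence, with probability at least $1/80$, at least a fraction $1/80$ of these times have $\ell_t>\epsilon$. The same then holds for some fixed choice of the good actions. Finally, $T_0\ge cB/((1-\gamma)\epsilon)$. ∎

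### 4.2. Individual MDPs

At $\epsilon=0$, Theorem 1 and Proposition 2 charge each suboptimal pair $\sigma_z^2/\Delta_z+V_{\max}$. A change of measure in the style of Burnetas & Katehakis (1997) shows that both terms are needed in individual MDPs.

**Theorem 9.** *Let $\delta\le1/16$. Suppose that on every MDP with bound $V_{\max}$, with probability at least $1-\delta$, an algorithm has $\zeta(\epsilon)<\infty$ for all $\epsilon>0$. Let $M$ have rewards and optimal values at most $V_{\max}/4$, and let every deterministic stationary policy induce an irreducible chain. Then on $M$, with probability at least $1/3$,*
$$\sum_{t\ge0}\Delta_{z_t}\ge c\log\frac1\delta\sum_{z:\,\Delta_z>0}\Big(\frac{\sigma_z^2}{\Delta_z}+V_{\max}\Big).$$

*Proof.* Take $V_{\max}=1$ and fix $z=(x,a)$ with $\Delta_z>0$. Form $M'$ by changing the law at $z$ so that the mean of $Y=r+\gamma V^*(y)$ rises by $b=\Delta_z+(1-\gamma)\Delta_z/2$. Let $I$ be the divergence of the old law from the new one.

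- If $\sigma_z^2\ge2\Delta_z$, use the density $1+b(Y-\mathbb EY)/\sigma_z^2\in[\frac12,\frac32]$. Then $I\le b^2/\sigma_z^2$.
- Otherwise, replace the reward by 1 with probability $p=b/(1-\bar r_z)\le1/2$. Then $I\le-\log(1-p)\le4\Delta_z$.

In both cases $\Delta_z/I\ge(1+\sigma_z^2/\Delta_z)/12$.

The optimal values rise by at most $\Delta_z/2$, so $M'$ still has bound $V_{\max}$. The value of $x$ rises strictly, so $a$ is the only optimal action at $x$ in $M'$. The transition supports are unchanged, so $x$ is almost surely visited infinitely often under any policy.

By the conditional Borel–Cantelli lemma, $\ell_t\to0$ in $M'$ forces infinitely many uses of $z$. Thus the event $E$ that $z$ is used at most $n=\lfloor\log(1/\delta)/(4I)\rfloor$ times has probability at most $\delta$ in $M'$. This event depends on the list of $z$ only through its first $n$ entries. Data processing gives $\mathbb P_M(E)\log(1/\delta)-\log2\le nI$, so $\mathbb P_M(E)\le1/2$.

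Each suboptimal pair therefore contributes at least $\log(1/\delta)(1+\sigma_z^2/\Delta_z)/48$ with probability at least $1/2$. By Markov's inequality applied to the shortfall, a quarter of the sum of these amounts is reached with probability at least $1/3$. ∎

## 5. Discussion

Theorem 1 addresses both reservations about MORMAX. An agent can keep all its samples and still have sample complexity linear in $N$. The same agent adapts to variances and gaps without being told either, and it learns the rewards along with the transitions.

The result has limits. Theorem 8 shows tightness over each class $\{M:B_M(\epsilon)\le B\}$. Theorem 9 concerns single MDPs, but it accounts only for the suboptimal pairs, and we do not claim that the contribution of the optimal pairs to $C_M$ is necessary in every MDP. As with MORMAX, the guarantee concerns the value of the learning algorithm itself and says nothing about a frozen copy of its current policy. The model may need memory of order $N^2K$. Finally, $C_M$ carries a single logarithm, but the remainder term has a further factor $\Lambda^6$ that we have not tried to optimize.

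## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32:48–77, 2002.

Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. In *ICML*, 2017.

Burnetas, A. N. and Katehakis, M. N. Optimal adaptive policies for Markov decision processes. *Mathematics of Operations Research*, 22:222–255, 1997.

Chen, S., Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. Sharp gap-dependent variance-aware regret bounds for tabular MDPs. arXiv:2506.06521, 2025.

Chen, Z., Lu, C., and Zhang, Z. Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.

Dann, C., Lattimore, T., and Brunskill, E. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In *NIPS*, 2017.

Dann, C., Marinov, T. V., Mohri, M., and Zimmert, J. Beyond value-function gaps: Improved instance-dependent regret bounds for episodic reinforcement learning. In *NeurIPS*, 2021.

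Efroni, Y., Merlis, N., Ghavamzadeh, M., and Mannor, S. Tight regret bounds for model-based reinforcement learning with greedy policies. In *NeurIPS*, 2019.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3:100–118, 1975.

Kakade, S. M. *On the sample complexity of reinforcement learning*. PhD thesis, University College London, 2003.

Lattimore, T. and Hutter, M. PAC bounds for discounted MDPs. In *ALT*, 2012.

Ma, J. and Lee, W. S. EUBRL: Epistemic uncertainty directed Bayesian reinforcement learning. arXiv:2512.15405, 2026.

Maurer, A. and Pontil, M. Empirical Bernstein bounds and sample variance penalization. In *COLT*, 2009.

Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.

Simchowitz, M. and Jamieson, K. Non-asymptotic gap-dependent regret bounds for tabular MDPs. In *NeurIPS*, 2019.

Strehl, A. L., Li, L., and Littman, M. L. Incremental model-based learners with formal learning-time guarantees. In *UAI*, 2006.

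Szita, I. and Szepesvári, Cs. Model-based reinforcement learning with nearly tight exploration complexity bounds. In *ICML*, 2010.

Tirinzoni, A., Al-Marjani, A., and Kaufmann, E. Optimistic PAC reinforcement learning: The instance-dependent view. In *ALT*, 2023.

Zamir, G., Zurek, M., and Chen, Y. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. Settling the sample complexity of online reinforcement learning. In *COLT*, 2024.

Zhang, Z., Ji, X., and Du, S. S. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *COLT*, 2021.

Zhang, Z., Zhou, Y., and Ji, X. Model-free reinforcement learning: From clipped pseudo-regret to sample complexity. In *ICML*, 2021.
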